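\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\gs}{\gamma^*}
\allowdisplaybreaks

\title{How Many Seeds Does a Knockout Tournament Need?\\ Fixing the Bracket in the Bradley--Terry Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seeds restrict the bracket of a knockout tournament, and one would hope that they also restrict the organizer's influence on who wins it.
We quantify this protection when matches follow the Bradley--Terry model and the $s$ strongest of the $n$ players are seeded.
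We ask how many players can be given a constant probability of winning by a suitable bracket, in the worst case over all strengths and as $n\to\infty$.
Writing $s=n^{\gamma/\ln\ln n}$, we find a sharp threshold at $\gs=\pi^2/(12\ln 2)$.
For constant $\gamma<\gs$, the answer is $n^{1-o(1)}$.
For constant $\gamma>\gs$, no unseeded player can be given such a probability, and the answer is $\exp((\log n)^{\gs/\gamma+o(1)})$.
With polynomially many seeds it falls to $\exp((\log n)^{o(1)})$, and we determine the $o(1)$ term up to a constant factor.
For infinitely many $n$, this last bound remains tight even if half of the players are seeds in prescribed positions and the organizer chooses only their first-round opponents.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many competitions select their champion through a \emph{knockout tournament}, in which $n$ players are placed in a bracket and the loser of each match leaves.
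The champion meets only $\log n$ of the other players, so whoever decides the bracket has considerable influence on the result.
In computational social choice, this influence is studied under the name of the \emph{tournament fixing problem} \citep{VuAlSh09,Vassilevskawilliams10,KimSuVa17,AzizGaMa18}.
In practice, the main restraint on the organizer is \emph{seeding}: the two best players must be placed in different halves, the four best in different quarters, and so on, up to a number $s$ of seeds.

\citet{ManurangsiSu22} brought this rule into the theory of tournament fixing and asked whether it makes manipulation harder.
In their setting, the organizer knows the result of every possible match.
They found that seeds invalidate several sufficient conditions for a player to have a winning bracket.
Nevertheless, if the results are generated independently with upset probabilities at least $160\ln n/n$, then with high probability every player has a winning bracket, however many seeds there are.
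They left open how much manipulation survives under stricter formats, such as that of the World Snooker Championship, where the positions of the seeds are prescribed and only their first-round opponents are drawn.

An organizer who knows every result can steer a weak player through a sequence of rare upsets.
A real organizer knows only how strong the players are, and real seeds are awarded according to strength.
The standard description of this situation is the model of \citet{BradleyTe52}, which also underlies Elo ratings: player $i$ has a strength $w_i$ and defeats player $j$ with probability $w_i/(w_i+w_j)$.
Even with this limited knowledge, an unconstrained organizer can be very powerful.
We will see that, for some strengths, any one of $n^{1-o(1)}$ players can be made the champion with probability $1-o(1)$.
Can seeds take this power away, and if so, how many are needed?

Bracket choice under uncertain results has been studied from the viewpoint of complexity \citep{VuAlSh09,ChatterjeeIbTk16,BlazejGuRa24}, and manipulation under restricted draws has been examined experimentally \citep{RussellVa11}.
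Another literature compares seeding methods by criteria such as whether better players are more likely to win \citep{Hwang82,HorenRi85,Schwenk00,VuSh11}; in particular, \citet{Schwenk00} advocated a random draw subject to the rule above.
For Bradley--Terry tournaments with a uniformly random draw, \citet{ChungHw78} proved that stronger players win more often, and \citet{AdlerCaKa17} bounded each player's winning probability.
To our knowledge, no earlier work bounds how far a deliberately chosen bracket can help a player in this model as a function of the number of seeds.

\subsection{Our Results}

Let $r=\log n$ be the number of rounds, and assume that the $s$ strongest players are seeded in order of strength.
Fix $\delta\in(0,1)$.
We call a player a \emph{$\delta$-winner} if some bracket that respects the seeds lets it win with probability at least $\delta$.
Let $W_\delta(n,s)$ be the largest possible number of $\delta$-winners, over all Bradley--Terry strengths.
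Under any single bracket or lottery over brackets, at most $1/\delta$ players have such a chance, so $W_\delta(n,s)$ measures the range of champions from which the organizer can choose.
Table~\ref{table:summary} gives our estimates, in which
\[
\gs=\frac{\pi^2}{12\ln 2}\approx 1.187
\qquad\text{and}\qquad
\eta(r)=\frac{\ln\ln\ln r}{\ln\ln r}.
\]

\renewcommand{\arraystretch}{1.35}
\begin{table}[!ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Number of seeds} & $W_\delta(n,s)$ & \textbf{Upper bound} & \textbf{Lower bound}\\ \hline
$s\le n^{\gamma/\ln\ln n}$, \ $\gamma<\gs$ & $n^{1-o(1)}$ & trivial & Theorem~\ref{thm:below}\\ \hline
$s=n^{(\gamma+o(1))/\ln\ln n}$, \ $\gamma>\gs$ & $\exp\big(r^{\gs/\gamma+o(1)}\big)$ & Corollary~\ref{cor:upper} & Theorem~\ref{thm:above}\\ \hline
$n^{\alpha}\le s\le n/2$ & $\exp\big(r^{\Theta(\eta(r))}\big)$ & Corollary~\ref{cor:upper} & Corollary~\ref{cor:alln}\\ \hline
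\end{tabular}
\caption{The worst-case number of $\delta$-winners in the Bradley--Terry model. Here $\delta,\alpha\in(0,1)$ and $\gamma>0$ are constants, $r=\log n$, and $n\to\infty$.}
\label{table:summary}
\end{table}

In Section~\ref{sec:upper}, we prove that seeds do protect the tournament.
A single inequality, valid for all strengths and all permitted brackets, bounds a player's winning probability in terms of its rank and $s$.
Above the threshold $\gs$, it shows that no unseeded player is a $\delta$-winner for large $n$.
With polynomially many seeds, it confines the $\delta$-winners to the top $\exp(r^{o(1)})$ players.

In Section~\ref{sec:few}, we show that the constant $\gs$ and the exponent $\gs/\gamma$ are exact.
The organizer removes the seeds by sending a sequence of gradually weaker opponents against each of them.

In Section~\ref{sec:pinned}, we turn to the snooker format and answer the question of \citet{ManurangsiSu22} for Bradley--Terry matches.
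One might expect the first-round pairings to matter little, since they change each seed's chance of reaching the second round by at most a factor of two.
We show that this factor can be amplified.
For infinitely many $n$ and suitable strengths, the pairings alone can make any one of $\exp(r^{\Omega(\eta(r))})$ players win with probability $1-o(1)$.
Thus, at the precision of Table~\ref{table:summary}, prescribing the positions of $n/2$ seeds protects no better than separating $n^{0.01}$ seeds in the usual way.

Finally, in Section~\ref{sec:monotone}, we show that our upper bounds need more than a correct ranking of the players.
If the match probabilities are only assumed to be monotone in the ranking, then even the snooker format can leave the organizer a choice among $\Omega(n^{1/4})$ champions.

\section{Preliminaries}
\label{sec:prelim}

There are $n=2^r$ players $1,\dots,n$ with strengths $w_1\ge\dots\ge w_n>0$.
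Player $i$ beats player $j$ with probability $w_i/(w_i+w_j)$, independently across matches.
A \emph{bracket} assigns the players to the leaves of a complete binary tree of depth $r$, and it is chosen before any match is played.
As in \citet{ManurangsiSu22}, a \emph{level-$j$ section} is a subtree whose root has depth $j$; we say that its \emph{height} is $r-j$.
Players $1,\dots,s$ are the seeds, where $s=2^q$ and $1\le q\le r-1$.
A bracket is \emph{valid} if, for each $j\le q$, every level-$j$ section contains exactly one of the players $1,\dots,2^j$.
The definition of a $\delta$-winner refers to valid brackets.
We write $\log$ for the binary logarithm, and ``with high probability'' for probability $1-o(1)$ as $n\to\infty$.

For a section $U$, let $V(U)$ be the strength of its winner.
These random variables are independent for disjoint sections.
For $1\le t\le r$, the \emph{level-$t$ rival} of a player $x$ is the level-$t$ section $U_t$ whose winner meets the winner of the level-$t$ section containing $x$.
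Player $x$ wins the tournament with probability
\begin{equation}
\label{eq:product}
\prod_{t=1}^r \Ex\left[\frac{w_x}{w_x+V(U_t)}\right].
\end{equation}
We will often follow the path from a player's leaf towards the root.
The \emph{survivor} on this path is initially the player itself, and it is replaced by whoever beats it.\footnote{\citet{AdlerCaKa17} use the same device under the name ``surrogate''.}

\begin{lemma}
\label{lem:average}
If a section $U$ has halves $U'$ and $U''$, then for every $v$,
\[
\Pr[V(U)\ge v]\ge \tfrac12\big(\Pr[V(U')\ge v]+\Pr[V(U'')\ge v]\big).
\]
\end{lemma}

\begin{proof}
Condition on the winners of the two halves.
If both have strength at least $v$, so does the winner of $U$.
If exactly one does, it is the stronger of the two and wins with probability at least $1/2$.
\end{proof}

Some constructions use \emph{fillers}, whose common strength is at most $n^{-2}$ times that of any other player.
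The probability that some filler beats a non-filler is at most $1/n$, so we may treat such matches as certain losses when proving statements that hold with high probability.
In particular, a section consisting of fillers and one other player is won by that player.

\section{Upper Bounds}
\label{sec:upper}

In this section, we bound the winning probability that a valid bracket can give to the player of rank $x$.

\begin{theorem}
\label{thm:upper}
For every $\beta>0$ there is a constant $C$ such that the following holds for all sufficiently large $n$, all $s=2^q$, and all strengths.
If player $x$ wins with probability $P$ under some valid bracket, then
\[
\big\lfloor\log\min\{x,s\}\big\rfloor\le C\, r^{5\eta(r)}\, e^{(\gs+\beta)r/q}\,\big(1+\ln(1/P)\big).
\]
\end{theorem}

\begin{corollary}
\label{cor:upper}
Fix $\delta\in(0,1)$. For all sufficiently large $n$ and all strengths, the following hold.
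\begin{enumerate}[(a)]
\item If $s\ge n^{\gamma/\ln\ln n}$ for a constant $\gamma>\gs$, then every $\delta$-winner $x$ is a seed and satisfies $\log x\le r^{\gs/\gamma+o(1)}$.
\item If $s\ge n^\alpha$ for a constant $\alpha>0$, then every $\delta$-winner $x$ satisfies $\log x=O(r^{5\eta(r)})$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), we have $r/q\le(\ln r)/\gamma$.
Since $\beta$ is arbitrary, Theorem~\ref{thm:upper} gives $\log\min\{x,s\}\le r^{\gs/\gamma+o(1)}$.
This is smaller than $q=r^{1-o(1)}$, so the minimum is attained by $x$.
In (b), we have $r/q\le1/\alpha$, and the same reasoning applies.
\end{proof}

We first outline the proof of the theorem.
We want to show that $x$ must face many opponents whose strength is not much smaller than its own.
A particular seed may be very unlikely to survive, and so may the players who eliminate it.
We therefore track only whether the survivor on the seed's path stays above some strength $z$.
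The opponents who threaten this event are mainly those slightly weaker than $z$, and the organizer cannot place many opponents slightly below \emph{every} $z$.
For a well-chosen $z$, the players above $z$ thus retain a probability that is not too small.
In the rounds where the seeds meet, this probability almost doubles per round for as long as the other players are much weaker.
It cannot exceed $1$, so the other players cannot remain much weaker for long.

\subsection{The Winner of a Seeded Section}

Let $a_t=w_{2^{\min\{t,q\}}}$ for $t\ge0$.

\begin{lemma}
\label{lem:key}
Let $0\le i<j\le q$ and $j\le k\le r$ be integers, and let $0<y\le a_j$, $d>0$ and $\lambda>1$.
Every level-$i$ section $U$ of a valid bracket satisfies
\[
\Pr\left[V(U)<\frac{ye^{-d}}{\lambda}\right]\le
\frac{\dfrac{\pi^2k}{12d}+\displaystyle\sum_{t=k}^{r-1}\frac{a_t}{y}}{(j-i)\ln\dfrac{2\lambda}{\lambda+1}}.
\]
\end{lemma}

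\begin{proof}
Denote the numerator by $\Gamma$, and write $Q_S(z)=\Pr[V(S)\ge z]$ for a section $S$.

Consider a level-$j$ section $S$.
It contains a player $h\le2^j$, whose strength is at least $y$.
For $j<t\le r$, let $V_t$ be the strength of the winner of the level-$t$ rival of $h$.
By validity, the level-$(t-1)$ section containing $h$ has no other player among the top $2^{\min\{t-1,q\}}$, so $V_t\le a_{t-1}$.
Hence $h$ beats the winners of its rivals at levels $r,\dots,k+1$ with probability at least $\exp(-\sum_{t=k}^{r-1}a_t/y)$.

Define $f(u)=\ln(1+u)$ for $u<1$ and $f(u)=0$ for $u\ge1$, and let $z\le y$.
If a survivor of strength at least $z$ meets a player of strength $v$, the next survivor has strength at least $z$ with probability at least $e^{-f(v/z)}$.
By independence and Jensen's inequality,
\[
-\ln Q_S(z)\le\sum_{t=k}^{r-1}\frac{a_t}{y}+\sum_{t=j+1}^{k}\Ex[f(V_t/z)].
\]
For every $v>0$, we have
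\[
\int_0^\infty f(v/z)\,\frac{dz}{z}=\int_0^1\frac{\ln(1+u)}{u}\,du=\frac{\pi^2}{12}.
\]
Consequently, if $\ln z$ is uniform on $[\ln y-d,\ln y]$, the expectation of $-\ln Q_S(z)$ is at most $\Gamma$.
We can therefore fix $z\in[ye^{-d},y]$ such that the average of $\ln Q_S(z)$ over the level-$j$ sections $S\subseteq U$ is at least $-\Gamma$.

Now write $Q_S=Q_S(z)$, $p_S=\Pr[V(S)<z/\lambda]$ and $g=\ln(2\lambda/(\lambda+1))$.
A player of strength at least $z$ beats one of strength below $z$ with probability at least $1/2$, and one of strength below $z/\lambda$ with probability at least $e^g/2$.
If both finalists of a section have strength at least $z$, we credit $1/2$ to each.
For a section $S$ with halves $S'$ and $S''$, this gives
\[
Q_S\ge\tfrac12Q_{S'}(1-p_{S''}+p_{S''}e^g)+\tfrac12Q_{S''}(1-p_{S'}+p_{S'}e^g).
\]
Using $1-p+pe^g\ge e^{gp}$ and the AM--GM inequality, we obtain, at all levels below $j$,
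\[
\ln Q_S\ge\frac{\ln Q_{S'}+\ln Q_{S''}}{2}+g\cdot\frac{p_{S'}+p_{S''}}{2}.
\]
By Lemma~\ref{lem:average}, the average of $p_S$ over the subsections of $U$ at any one level is at least $p_U$.
Iterating the last inequality from level $i$ to level $j$ therefore yields $0\ge\ln Q_U\ge-\Gamma+g(j-i)p_U$.
Since $z\ge ye^{-d}$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Scale the strengths so that $w_x=1$.
Let $L=\ln(1/P)$ and $j_0=\lfloor\log\min\{x,s\}\rfloor$; we may assume that $j_0\ge2$.
If each of $m$ rivals of $x$ has a winner of strength at least $v$ with probability at least $p$, where $v\le1$, then \eqref{eq:product} implies
\begin{equation}
\label{eq:loss}
L\ge mpv/2.
\end{equation}
Put $\varepsilon=4\eta(r)$, which is less than $1$ for large $n$, and let $\varphi_t=\min\{1,a_t\}$.
Choose $j\in\{1,\dots,q\}$ to maximize $j^{1+\varepsilon}\varphi_j$.
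As $\varphi_{j_0}=1$, we have $j\ge j_0$ and
\begin{equation}
\label{eq:j0}
j_0\le r^{\varepsilon}j\varphi_j.
\end{equation}
We distinguish two cases according to the strength of the weakest seed.

\paragraph{Case I: $r\varphi_q\le j\varphi_j/100$.}
Here $\varphi_q<1$, so $a_t=\varphi_q$ for all $t\ge q$.
Let $M=\lceil(200/\varepsilon)^{1/\varepsilon}\rceil$ and $k=\min\{Mj,r\}$.
For $Mj\le t\le q$, the choice of $j$ gives $\varphi_t\le\varphi_j(j/t)^{1+\varepsilon}<1$, so $a_t=\varphi_t$.
Therefore
\[
\sum_{t=k}^{r-1}a_t\le\varphi_j\sum_{t\ge Mj}(j/t)^{1+\varepsilon}+r\varphi_q
\le j\varphi_j\left(\frac{2}{\varepsilon M^{\varepsilon}}+\frac1{100}\right)\le\frac{j\varphi_j}{50}.
\]
Apply Lemma~\ref{lem:key} with $y=\varphi_j$, $d=50M$ and $\lambda=3$.
For $i\le j/2$, its bound is at most $(j/25)/((j/2)\ln1.5)<1/2$.
Using \eqref{eq:loss} for the rivals of $x$ at levels $1,\dots,\lfloor j/2\rfloor$, we get $L\ge j\varphi_je^{-50M}/36$.
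Our choice of $\varepsilon$ gives $M=(\ln r)^{1/4+o(1)}$, so $e^{50M}\le r^{\eta(r)}$ for large $n$.
With \eqref{eq:j0}, we conclude that $j_0\le36r^{5\eta(r)}L$.

\paragraph{Case II: $r\varphi_q>j\varphi_j/100$.}
Fix $\kappa\in(0,1/2)$, depending only on $\beta$, such that $\gs/(1-\kappa)^3\le\gs+\beta/2$.
If $\kappa q<2$, then $j_0\le q$ is bounded by a constant and we are done.
Otherwise, apply Lemma~\ref{lem:key} with $q$ in place of $j$, with $k=r$ and $y=\varphi_q$, and with $d$ and $\lambda$ given by
\[
d=\frac{\gs r}{(1-\kappa)^3q},\qquad \ln\frac{2\lambda}{\lambda+1}=(1-\kappa)\ln2.
\]
For $i\le\kappa q$, its bound is at most $\gs r/((1-\kappa)^2qd)=1-\kappa$.
By \eqref{eq:loss}, we get $L\ge\kappa^2q\varphi_qe^{-d}/(4\lambda)$.
Hence, with constants depending only on $\beta$,
\[
j\varphi_j<100r\varphi_q=O\big((r/q)e^dL\big)=O\big(e^{(\gs+\beta)r/q}L\big).
\]
Substituting this into \eqref{eq:j0} completes the proof.
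\end{proof}

\section{Lower Bounds for Few Seeds}
\label{sec:few}

We now show that the constant $\gs$ cannot be improved.
The proof of Lemma~\ref{lem:key} suggests that the organizer should spread the strengths of a seed's opponents evenly on a logarithmic scale.

\begin{definition}
A \emph{$(v,k,d)$-ladder} is a sequence of $k$ consecutive rounds in which the survivor on some path meets opponents of strengths $ve^{-d/k},ve^{-2d/k},\dots,ve^{-d}$, in this order.
Each opponent is the only non-filler in the section from which it comes.
\end{definition}

\begin{lemma}
\label{lem:ladder}
Suppose that $A\to\infty$, $d>A$ and $d/k\to0$.
If the survivor enters a $(v,k,d)$-ladder with strength at most $v$, then the probability that the survivor at its end has strength greater than $ve^{A-d}$ is at most
\[
(k+1)\exp\left(-\Big(\frac{\pi^2}{12}-o(1)\Big)\frac kd\right).
\]
\end{lemma}

\begin{proof}
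There are $k+1$ candidates for the final survivor.
One of strength greater than $ve^{A-d}$ has at least $m=\lceil Ak/d\rceil$ opponents after it, and it must beat them all.
The $i$th of them has at least $e^{-id/k}$ times its strength.
It therefore succeeds with probability at most
\[
\prod_{i=1}^{m}\frac1{1+e^{-id/k}}\le\exp\left(-\frac kd\int_{d/k}^{A}\ln(1+e^{-u})\,du\right).
\]
The integral tends to $\pi^2/12$, and a union bound finishes the proof.
\end{proof}

In the next two proofs, we take $A=\sqrt{\ln r}$ and use $\ln\ln n=(1+o(1))\ln r$.

\begin{theorem}
\label{thm:below}
Let $s\le n^{\gamma/\ln\ln n}$ for a constant $\gamma<\gs$.
There are strengths for which each of $n^{1-o(1)}$ unseeded players wins with high probability under some valid bracket.
\end{theorem}

\begin{proof}
Let $m=r-q-1=(1-o(1))r$, $k=\lceil\sqrt r\rceil$ and $d=\ln r+A$.
Give strength $1$ to all seeds and to $2^{m-k}+1=n^{1-o(1)}$ unseeded players, whom we call \emph{contenders}.
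Let $x$ be any contender, and place the seeds in any valid way.
Each level-$q$ section has two halves of height $m$, one with a seed and one without.
We fill them as follows.
\begin{itemize}
\item Each seed plays a $(1,m,d)$-ladder in its half.
\item In one half without a seed, the contenders other than $x$ occupy a subsection of height $m-k$, whose winner then enters a $(1,k,d)$-ladder.
\item The remaining halves contain only $x$ and fillers.
\end{itemize}
The strengths used do not depend on the choice of $x$.

By Lemma~\ref{lem:ladder}, the probability that some ladder ends with a survivor stronger than $1/r$ is at most
\[
2^qr\exp\left(-\Big(\frac{\pi^2}{12}-o(1)\Big)\frac r{\ln r}\right)+r\exp\left(-\Omega\Big(\frac{\sqrt r}{\ln r}\Big)\right).
\]
This is $o(1)$ because $q\le(\gamma+o(1))r/\ln r$ and $\gamma\ln2<\pi^2/12$.
So, with high probability, after $m$ rounds $x$ is still in the tournament and everyone else who remains has strength at most $1/r$.
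Player $x$ then loses one of its last $q+1$ matches with probability at most $(q+1)/r=o(1)$.
\end{proof}

Above the threshold, the ladders cannot descend as far, but they still allow a choice among the best seeds.

\begin{theorem}
\label{thm:above}
Let $s=n^{(\gamma+o(1))/\ln\ln n}$ for a constant $\gamma>\gs$, and fix $0<\beta<\gs/\gamma$.
There are strengths for which each of $\exp(r^{\beta-o(1)})$ players wins with high probability under some valid bracket.
\end{theorem}

\begin{proof}
Let $v=r^{\beta-1}$, $m=\lfloor r/\ln r\rfloor$ and $j=\lfloor mv/2\rfloor=r^{\beta-o(1)}$, so that $j\le q$ for large $n$.
The top $2^j$ seeds have strength $1$, and the other seeds have strength $v$.
Let $x$ be one of the top $2^j$ seeds, and complete its level-$q$ section with fillers.
In every other level-$q$ section, the survivor on the seed's path first meets $m$ unseeded players of strength $v$, each surrounded by fillers.
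It then enters a $(v,\,r-q-m,\,\beta\ln r+A)$-ladder.
Again, the strengths do not depend on $x$.

A seed of strength $1$ other than $x$ wins its first $m$ matches with probability $(1+v)^{-m}\le2^{-mv}\le2^{-2j}$.
Thus, with high probability, every ladder is entered by a player of strength $v$.
By Lemma~\ref{lem:ladder}, the probability that one of them then ends with a survivor stronger than $vr^{-\beta}=1/r$ is at most
\[
2^qr\exp\left(-\Big(\frac{\pi^2}{12}-o(1)\Big)\frac r{\beta\ln r}\right),
\]
which is $o(1)$ since $\beta\gamma<\gs$.
If no ladder does so, $x$ wins its last $q$ matches with probability at least $1-q/r=1-o(1)$.
\end{proof}

\section{Lower Bounds for Pinned Seeds}
\label{sec:pinned}

We say that the seeds are \emph{pinned} if $s=n/2$ and a valid placement of the seeds is prescribed.
The organizer then chooses only which unseeded player meets each seed in the first round.

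\begin{theorem}
\label{thm:pinned}
For infinitely many $n$, there are strengths and an integer $j=r^{\Theta(\eta(r))}$ with the following property.
For every valid placement of $n/2$ seeds and every $x\le2^j$, the unseeded players can be placed so that $x$ wins with high probability.
\end{theorem}

A valid placement of fewer seeds extends to a valid placement of $n/2$ seeds.
The theorem therefore applies to every format that adds constraints on the seeds but leaves the unseeded players free, including the Grand Slam format discussed by \citet{ManurangsiSu22}.
Our upper bounds apply to these formats as well, since their brackets are valid.

The proof has two parts.
In the first, we maintain an easy and a hard sequence of opponents.
Suppose that we give the easy sequence to all members of the next, stronger class of seeds.
This class then takes over its section sooner than it would with the hard sequence, and the section becomes a \emph{harder} opponent for those who meet it.
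Appending such sections to the hard sequence, and their counterparts to the easy one, widens the difference between the two.
In the second part, the difference is large enough to decide whether an entire class of seeds survives or is eliminated.
This lets us build something like the ladders of Section~\ref{sec:few} out of the seeds themselves.

\subsection{Blocks and Routes}

We identify players with their strengths.
A \emph{profile} is a sequence $1=u_1\le u_2\le\cdots$, which we will specify gradually.

\begin{definition}
A \emph{block} of height $0$ is a single player of strength $1/2$ or $1$.
A \emph{route} of length $t$ is a sequence $R=(B_0,\dots,B_{t-1})$, where $B_i$ is a block of height $i$.
We write $z*R$ for the section of height $t$ that contains a player of strength $z$, the \emph{leader}, whose rivals are $B_0,\dots,B_{t-1}$.
A block of height $t\ge1$ is a section of the form $u_t*R$, where $R$ is a route of length $t$.
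\end{definition}

For a section $U$, let $U^m$ be the section consisting of $2^m$ copies of $U$.
If $R$ has length $\tau$ and $u_\tau=\dots=u_{\tau+m}=z$, then $(z*R)^m$ is a block of height $\tau+m$.
This follows by induction, because its leader has the route $(R,(z*R)^0,\dots,(z*R)^{m-1})$.

\begin{lemma}
\label{lem:realize}
Let $j\ge1$, $\tau\ge2$, $r=\tau+j$ and $z\ge u_{\tau-1}$, and let $R_1,\dots,R_{2^j}$ be routes of length $\tau$.
Give seeds $1,\dots,2^j$ strength $z$, and give seeds $2^{r-t-1}+1,\dots,2^{r-t}$ strength $u_t$ for $1\le t<\tau$.
Every valid placement of these $n/2$ seeds can be completed with players of strengths $1/2$ and $1$ so that the level-$j$ section of seed $i$ is $z*R_i$ for all $i\le2^j$.
The number of players of each strength depends only on the multiset of routes.
\end{lemma}

\begin{proof}
Consider a section of height $t+1$, where $1\le t<\tau$.
By validity, it contains exactly one of the top $2^{r-t-1}$ seeds, and each of its halves contains exactly one of the top $2^{r-t}$ seeds.
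So the half without the section's best seed has a best seed of strength $u_t$.
Thus, up to exchanging the halves of sections, the seeds already stand where the definition of a block requires.
The empty positions are exactly the blocks of height $0$, and we fill them as the routes prescribe.
\end{proof}

Define the \emph{cost} of a section $B$ for a player of strength $z$ as $c_B(z)=-\ln\Ex[z/(z+V(B))]$.
For a route $R=(B_0,\dots,B_{t-1})$, put
\[
c_R(z)=\sum_i c_{B_i}(z),\qquad S(R)=\sum_i\Ex[V(B_i)].
\]
The leader wins $z*R$ with probability $e^{-c_R(z)}$.
If all players in $R$ have strength at most $b$, then
\begin{equation}
\label{eq:cost}
\frac{S(R)}{z+b}\le c_R(z)\le\frac{S(R)}z.
\end{equation}
The first inequality follows from $-\ln(1-u)\ge u$, and the second from Jensen's inequality.

\begin{lemma}
\label{lem:takeover}
Suppose that all players in a route $R$ have strength at most $b<z$.
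Let $g=\ln(2z/(z+b))$, and let $p_m$ be the probability that the winner of $(z*R)^m$ has strength $z$. Then
\begin{enumerate}[(a)]
\item $p_0=e^{-c_R(z)}$ and $p_{m+1}=2p_m\exp(-c_{(z*R)^m}(z))$;
\item $1-p_m\le\exp(c_R(z)-gm)$;
\item $\sum_{m\ge0}p_m(1-p_m)\le1/g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because the winner comes from one of two identical, independent halves.
With $\theta=e^g-1\ge g$, we have
\[
p_{m+1}\ge p_m^2+2p_m(1-p_m)\frac z{z+b}=p_m+\theta p_m(1-p_m).
\]
Summing over $m$ gives (c).
Moreover, the odds $p_m/(1-p_m)$ grow in each step by a factor of at least $(1+\theta-\theta p_m)/(1-\theta p_m)\ge1+\theta=e^g$.
They are initially at least $p_0$, which gives (b).
\end{proof}

\subsection{Amplifying the First Round}

From now on, $K$ is a sufficiently large integer.
Asymptotic notation refers to $K\to\infty$, and all hidden constants are absolute.
Our goal in this subsection is the following.

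\begin{proposition}
\label{prop:amplify}
There are a profile, a number $b$, and two routes $E,H$ of the same length $2^{O(K)}$, in which all players have strength at most $b$, such that
$S(H)\ge2^{K/2}b$ and $S(E)=O(S(H)/K)$.
\end{proposition}

Let $\xi=2^{-K^2}$ and $\ell(u)=\ln(1+u)$.
For routes $E,H$ of the same length, write
\[
D(z)=c_H(z)-c_E(z),\qquad X=S(E),\qquad Z=S(H)-S(E).
\]
By \eqref{eq:cost}, $zD(z)\to Z$ as $z\to\infty$.
We call $(E,H)$ a \emph{$b$-pair} if all its players have strength at most $b$ and, for every $z\ge b$,
\[
D(z)\ge0,\qquad \Pr[V(z*E)<b]\le\xi,\qquad \Pr[V(z*H)<b]\le\xi.
\]

\begin{lemma}
\label{lem:step}
Let $(E,H)$ be a $b$-pair of length $\tau$, where $K^2\le\tau\le2^{K^2/2}$.
Let $0<\rho\le0.99$, $b'=b/\rho$ and $g=\ln(2/(1+\rho))$, and suppose that $G:=D(b')/g-3\ge0$.
Then the profile and the routes can be extended to give a $b'$-pair $(E',H')$ of length $O(\tau)$ whose parameters satisfy
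\begin{align}
D'(z)&\ge D(z)+G\big(\ell(b'/z)-\ell(b/z)\big)\quad\text{for all }z\ge b',\label{eq:D}\\
Z'&\ge Z+G(b'-b),\label{eq:Z}\\
X'&\le X+(\rho/g)(X+Z)+O(K^2)b'.\label{eq:X}
\end{align}
\end{lemma}

\begin{proof}
Let $c=c_H(b')$, so that $c_E(b')\le c\le\tau$, and note that $1/200\le g\le\ln2$.
Set
\[
N=\lceil(c+K^2+1)/g\rceil+K^2+1.
\]
Then $N=O(\tau)$ and $N\xi=o(1)$.
Put $u_t=b'$ for $\tau\le t<\tau+N$, and define
\[
A_m=(b'*E)^m,\quad B_m=(b'*H)^m,\quad H'=(H,A_0,\dots,A_{N-1}),\quad E'=(E,B_0,\dots,B_{N-1}).
\]
Let $p_m=\Pr[V(A_m)=b']$ and $\tilde p_m=\Pr[V(B_m)=b']$.
By Lemma~\ref{lem:takeover}(b), both are at least $1-\xi/2$ for $m\ge N-K^2-1$.
Applying Lemma~\ref{lem:average} to the last $K^2+1$ rounds, we see that each of $z*E'$ and $z*H'$ has a winner weaker than $b'$ with probability at most $2^{-K^2-1}+\xi/2=\xi$.
So $(E',H')$ is a $b'$-pair once \eqref{eq:D} is proved.

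Fix $z\ge b'$ and let $\Delta=\ell(b'/z)-\ell(b/z)$.
We have $b/(200z)\le\Delta\le g$, with $\Delta=g$ when $z=b'$.
By Lemma~\ref{lem:average}, $V(A_m)<b$ with probability at most $\xi$; otherwise $V(A_m)\in\{b,b'\}$.
Replacing $V(A_m)$ by $\max\{V(A_m),b\}$ increases $c_{A_m}(z)$ by at most $2\xi b/z=O(\xi\Delta)$, and turns it into $\ell(b/z)-\ln(1-p_m+p_me^{-\Delta})$.
Jensen's inequality and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give
\[
p\Delta-p(1-p)\Delta^2\le-\ln(1-p+pe^{-\Delta})\le p\Delta\qquad(0\le p\le1).
\]
Summing over $m$ and using Lemma~\ref{lem:takeover}(c), we obtain
\[
0\le N\ell(b/z)+\Delta\sum_{m<N}p_m-\sum_{m<N}c_{A_m}(z)\le\frac{\Delta^2}g+O(N\xi\Delta)\le1.1\Delta.
\]
The same holds for $B_m$ and $\tilde p_m$.
Hence the number $G_0=\sum_{m<N}(p_m-\tilde p_m)$, which does not depend on $z$, satisfies
\begin{equation}
\label{eq:window}
|D'(z)-D(z)-G_0\Delta|\le1.1\Delta.
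\end{equation}
At $z=b'$, the new costs telescope by Lemma~\ref{lem:takeover}(a):
\[
D'(b')-D(b')=\ln\frac{p_0}{p_N}-\ln\frac{\tilde p_0}{\tilde p_N}=D(b')+\ln\frac{\tilde p_N}{p_N}\ge D(b')-\xi.
\]
Thus \eqref{eq:window} at $z=b'$ gives $G_0\ge D(b')/g-1.2$.
Using \eqref{eq:window} for general $z$ now proves \eqref{eq:D}.
Multiplying by $z$ and letting $z\to\infty$ proves \eqref{eq:Z}.

Finally, Lemma~\ref{lem:takeover}(a) and $\Pr[V(B_m)<b]\le\xi$ give $\tilde p_{m+1}\le(e^g+2\xi)\tilde p_m$, so $\tilde p_m\le2e^{gm-c}$ for $m<N$.
The terms of $\sum_{m<N}\tilde p_m$ with $m\le c/g$ therefore add up to $O(1)$, and there are $O(K^2)$ other terms.
It follows that
\[
X'\le X+Nb+b'\sum_{m<N}\tilde p_m\le X+cb/g+O(K^2)b'.
\]
Since $c\le(X+Z)/b'$ by \eqref{eq:cost}, this is \eqref{eq:X}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:amplify}]
Say that a $b$-pair has \emph{gap} $d$ if $D(z)\ge d\,\ell(b/z)$ for all $z\ge b$.
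In that case $Z\ge db$, and in Lemma~\ref{lem:step} we have $G\ge d\,\ell(\rho)/g-3$.
Note that $\ell(u)-\ell(\rho u)\ge(1-\rho)\ell(u)/2$ for $0\le u\le1$.
So if $G\ge d$, then \eqref{eq:D} shows that the new pair has gap
\begin{equation}
\label{eq:gap}
d+(G-d)(1-\rho)/2.
\end{equation}

Begin with $u_t=1$ for $t\le K^2$.
Let $H$ be the route of length $K^2+1$ in which all players have strength $1$, and obtain $E$ by changing its first block to a player of strength $1/2$.
By Lemma~\ref{lem:average}, this is a $1$-pair, and it has gap $1/4$.
We apply Lemma~\ref{lem:step} in three phases.
They take $O(K)$ steps in total, so all lengths are $2^{O(K)}$ and the lemma's condition on $\tau$ always holds.

\paragraph{Phase 1: making the gap large.}
Take $K$ steps with $\rho=0.99$.
Here $\ell(\rho)/g\ge132$, so $G\ge120d$ whenever $d\ge1/4$.
By \eqref{eq:gap}, each step multiplies the gap by at least $3/2$.
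We end with gap $d=2^{0.55K}$ and with $X/b\le\tau\le2^{O(K)}$.

\paragraph{Phase 2: making $Z$ comparable to $X$.}
Take steps with $\rho=3/7$ for as long as $X>100Z$.
Now $g=\ln(7/5)>1/3$ and $\ell(\rho)=\ln(10/7)>g$.
As $d$ is large, $G\ge d$, and the gap $d$ is preserved.
In particular, $K^2b'=o(Z)$, so \eqref{eq:X} gives
\[
X'\le\big(1+\tfrac97\cdot1.01+o(1)\big)X\le2.3X.
\]
Since $b'=7b/3$, each step multiplies $X/b$ by at most $69/70$.
But $X/b>100d$ whenever a step is taken, so the phase ends after $O(K)$ steps.
At that point, $X\le100Z$ and $Z\ge2^{0.55K}b$.

\paragraph{Phase 3: making $X$ negligible.}
Take $\lceil\log K\rceil$ steps with $\rho=1/K$, so that $1/2\le g\le\ln2$.
We check inductively that $Z$ increases and that $X\le100Z$ persists.
The whole phase multiplies $b$ by $2^{o(K)}$, so $Z/b'\ge2^{K/2}$ at every step.
By \eqref{eq:cost},
\[
D(b')\ge\frac{X+Z}{b'+b}-\frac X{b'}\ge\left(1-\frac{101}K\right)\frac Z{b'}.
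\]
Hence $G\ge0$, and \eqref{eq:Z} gives $Z'\ge(1+1/\ln2-o(1))Z\ge2Z$.
Meanwhile, \eqref{eq:X} gives $X'\le X+204Z/K$.
Thus $X'/Z'\le X/(2Z)+102/K$, which completes the induction and shows that $X/Z\le304/K$ at the end.
As $S(H)\ge Z$ and $S(E)=X$, the proposition follows.
\end{proof}

\subsection{Choosing the Survivors: Proof of Theorem~\ref{thm:pinned}}

Take $E$ and $H$ from Proposition~\ref{prop:amplify}, and denote their length by $\tau_0$.
Rescale all strengths, including the unseeded ones, so that $b=1/2$.
Let $J$ be the largest power of two not exceeding $S(H)/\sqrt K$. Then
\[
2^{K/3}\le J\le2^{O(K)},\qquad S(H)\ge\sqrt KJ,\qquad S(E)=o(J).
\]
Set $I=\lfloor K/6\rfloor$, $h=\lceil2\log K\rceil$ and $\varepsilon=(\log h)/(4h)$, so that $2^{2\varepsilon h}=\sqrt h$.
Define
\[
N_i=J/2^i\quad(0\le i\le I+1),\qquad v_0=1,\qquad v_i=50\cdot2^{(1+\varepsilon)i}\quad(1\le i\le I+1).
\]
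We have $N_i\ge2^{K/6-1}$, $2\le v_{i+1}/v_i\le200$ and $v_i\le200J$.
Moreover, $N_iv_i=50J2^{\varepsilon i}$ for $i\ge1$.

For $0\le i\le I$, let $\tau_{i+1}=\tau_i+N_i$, and call the heights $\tau_i,\dots,\tau_{i+1}-1$ \emph{epoch $i$}.
We extend the profile by setting $u_t=v_i$ throughout epoch $i$.
A block $B$ whose height lies in epoch $i$ has \emph{type $m$} if
\[
\Pr[V(B)\ge v_m]\ge\frac12-\frac iK\qquad\text{and}\qquad\Pr[V(B)>v_m]\le2^{-2N_i}.
\]
In particular, the winner of such a block has strength exactly $v_m$ with probability at least $1/4$.

\begin{lemma}
\label{lem:types}
The following hold for $0\le i\le I+1$.
\begin{enumerate}[(a)]
\item There is a route $E_i$ of length $\tau_i$ with $S(E_i)\le3J$, where $E_0=E$.
\item For each $0\le m<i$, there is a route $R_{i,m}$ of length $\tau_i$ such that, for all $z\ge v_i$,
\[
\Pr[V(z*R_{i,m})\ge v_m]\ge\frac12-\frac iK,\qquad
\Pr[V(z*R_{i,m})>v_m]\le e^{-4N_iv_i/z}+2^{-3N_i}.
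\]
\item If $i\le I$, there are blocks of every type $m<i$ at every height of epoch $i$, and blocks of type $i$ at every height in its second half.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $i$, assuming (c) for all earlier epochs.

\paragraph{Part (a).}
For $i\ge1$, extend $E$ by arbitrary blocks in epoch $0$ and by blocks of type $0$ in epochs $1,\dots,i-1$.
We add fewer than $2J$ blocks, and the winner of each has expected strength at most $1+200J\cdot2^{-2N_I}=1+o(1)$.
So $S(E_i)\le3J$.

\paragraph{Part (b).}
Start from $E_i$.
Replace its initial part $E$ by $H$, and use blocks of type $m$ in the second half of epoch $i-1$.
If $i>2h$, make two further changes.
\begin{itemize}
\item For $i-2h\le k<i-h$, use blocks of type $k$ in the second half of epoch $k$.
\item Begin epoch $i-h$ with consecutive \emph{runs} of $KN_i$ blocks each, of types $i-h-2,\,i-h-3,\dots,0$ in this order.
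There are fewer than $K$ runs, and they fit because $N_{i-h}=2^hN_i\ge K^2N_i$.
\end{itemize}
Call the result $R_{i,m}$.
Its last $N_i$ blocks have type $m$ and lie in epoch $i-1$.
By Lemma~\ref{lem:average}, the winner of $z*R_{i,m}$ has strength at least $v_m$ with probability at least $1/2-(i-1)/K-2^{-N_i}\ge1/2-i/K$.

For the second inequality, we bound the probabilities of three bad events.

The first is that some block chosen to have a type $k$ has a winner stronger than $v_k$.
This has probability at most $2J\cdot2^{-2N_{i-1}}=2J\cdot2^{-4N_i}$.

The second is that the leader gets through $H$ (if $i\le2h$) or reaches epoch $i-h$ (if $i>2h$).
When $i\le2h$, we have $N_iv_i\le50J\sqrt h$, so \eqref{eq:cost} gives
\[
c_H(z)\ge\frac{\sqrt KJ}{2z}\ge\frac{4N_iv_i}z.
\]
When $i>2h$, a block of type $k<i$ eliminates the leader with probability at least $v_k/(8z)$.
The total cost before epoch $i-h$ is therefore at least
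\[
\sum_{k=i-2h}^{i-h-1}\frac{N_kv_k}{16z}\ge\frac{h\,2^{-2\varepsilon h}N_iv_i}{16z}=\frac{\sqrt h\,N_iv_i}{16z}\ge\frac{4N_iv_i}z.
\]
In both cases, the second event has probability at most $e^{-4N_iv_i/z}$.

The third is that, for some $k$, the survivor's strength lies in $(v_k,v_{k+1}]$ at the start of the run of type $k$ and after each of its matches.
Whenever the survivor's strength is in this interval, its next opponent has strength $v_k$ and wins with conditional probability at least $\frac14\cdot\frac1{201}$.
So the third event has probability at most $K(1-1/804)^{KN_i}\le K2^{-4N_i}$.

Suppose that no bad event occurs.
If $i\le2h$, the survivor after $H$ has strength at most $v_0$.
If $i>2h$, the survivor at the start of epoch $i-h$ has strength at most $v_{i-h-1}$.
The run of type $k$ then lowers this bound from $v_{k+1}$ to $v_k$, so the survivor after the last run has strength at most $v_0$.
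In either case, all later opponents have strength at most $v_m$, and hence so does the winner.
Since $(2J+K)2^{-4N_i}\le2^{-3N_i}$, part (b) follows.

\paragraph{Part (c).}
Let $0\le t<N_i$.
For $m<i$, consider the block $(v_i*R_{i,m})^t$ of height $\tau_i+t$.
By (b) and Lemma~\ref{lem:average}, its winner has strength at least $v_m$ with probability at least $1/2-i/K$.
By (b) and a union bound, its winner is stronger than $v_m$ with probability at most $2^{N_i-1}(e^{-4N_i}+2^{-3N_i})\le2^{-2N_i}$.
So it has type $m$.

For $t\ge N_i/2$, consider $(v_i*E_i)^t$, which has no player stronger than $v_i$.
All players in $E_i$ have strength at most $v_i/2$.
Also, $c_{E_i}(v_i)\le S(E_i)/v_i\le N_i/16$; for $i=0$, this uses $S(E)=o(J)$.
By Lemma~\ref{lem:takeover}(b) with $g=\ln(4/3)>1/4$, the winner has strength $v_i$ with probability at least $1-e^{-N_i/16}\ge1/2$.
So this block has type $i$.
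\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pinned}]
Let $z=KJ\ge v_{I+1}$, and set
\[
j=\left\lfloor\frac{N_{I+1}v_{I+1}}z\right\rfloor=\left\lfloor\frac{50\cdot2^{\varepsilon(I+1)}}K\right\rfloor,\qquad r=\tau_{I+1}+j.
\]
Then $j\le N_{I+1}$ and $J\le r\le\tau_0+3J$, so $K=\Theta(\log r)$.
Furthermore,
\begin{equation}
\label{eq:j}
\log j=\Theta\left(\frac{K\log\log K}{\log K}\right),
\end{equation}
which means that $j=r^{\Theta(\eta(r))}$.

Given $x\le2^j$, apply Lemma~\ref{lem:realize} with the route $E_{I+1}$ for $x$ and the route $R_{I+1,0}$ for each of the other top $2^j$ seeds.
The resulting strengths depend neither on $x$ nor on the placement of the seeds.
By \eqref{eq:cost} and Lemma~\ref{lem:types}(a), $x$ fails to win its level-$j$ section with probability at most $3J/z=3/K$.
By Lemma~\ref{lem:types}(b), the probability that some other level-$j$ section has a winner stronger than $1$ is at most $2^j(e^{-4j}+2^{-3j})=o(1)$.
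If neither happens, $x$ loses one of its last $j$ matches with probability at most $j/z\le1/K$.
Letting $K\to\infty$ gives infinitely many values of $n$.
\end{proof}

Under the ordinary seeding rule, the construction extends to all large $n$.

\begin{corollary}
\label{cor:alln}
Fix $\delta\in(0,1)$. For all sufficiently large $n$ and every $s$, we have $W_\delta(n,s)\ge\exp(r^{\Omega(\eta(r))})$.
\end{corollary}

\begin{proof}
Take $K=\lfloor c\log r\rfloor$ for a small constant $c>0$, so that the construction above has $r'\le r$ rounds.
Replace each of its positions by a section of height $r-r'$ that contains the original player and fillers.
The fillers have equal strength, so they can be numbered in a way that makes the bracket valid for $n/2$ seeds, and hence for every $s$.
Each of the top $2^j$ players can still be made to win with high probability, and $j=r^{\Theta(\eta(r))}$ by \eqref{eq:j}.
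\end{proof}

\section{Monotone Match Probabilities}
\label{sec:monotone}

Let $p_{ik}=1-p_{ki}$ be the probability that player $i$ beats player $k$, with $p_{ii}=1/2$.
These probabilities are \emph{monotone}, or strongly stochastically transitive, if $p_{ik}$ is nonincreasing in $i$ and nondecreasing in $k$.
This is a common weakening of the Bradley--Terry model \citep{HorenRi85,VuAlSh09}, and \citet{Israel81} showed that it behaves differently under random draws.
The two models also differ in the protection that seeds provide.

\begin{proposition}
\label{prop:monotone}
For all sufficiently large $n$, there are monotone match probabilities under which, with pinned seeds in any valid placement, each of the top $2^{\lfloor r/4\rfloor}$ players can be made to win with high probability.
\end{proposition}

\begin{proof}
We give each player an integer rating.
A match is a fair coin toss if the ratings differ by at most $1$, and otherwise the higher rating wins.
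These probabilities are monotone.
Let $j=\lfloor r/4\rfloor$, $\tau=r-j$ and $m=\lceil2\log r\rceil$.
We use blocks, routes and Lemma~\ref{lem:realize} with ratings in place of strengths.
The top $2^j$ seeds have rating $3$, the profile is $u_t=1$ for $t<m$ and $u_t=2$ for $m\le t<\tau$, and unseeded players have rating $-1$ or $0$.
Call a block \emph{calm} if all its unseeded players have rating $-1$, and \emph{rough} if they all have rating $0$.

A calm block of positive height is won by a uniformly random one of its seeds.
Its winner thus has rating $1$ with probability at least $1-2^{1-m}$.
In a rough block, every match involving rating $1$ is a coin toss, so the winner has rating $1$ with probability at most $1/2$.
Let $p_t$ be the probability that the rough block of height $t\ge m$ has a winner of rating $2$.
Then $p_m\ge2^{-m}$, and since rating $2$ always beats rating $0$,
\[
p_{t+1}\ge p_t\big(1+\max\{0,\tfrac12-p_t\}\big).
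\]
Hence $p_t\ge0.49$ for all $t\ge Cm$, where $C$ is an absolute constant.

Give the chosen player $x\le2^j$ a route of calm blocks.
Give each other player of rating $3$ a route of $\tau-m$ rough blocks followed by $m$ calm blocks.
The probability that any of them gets through its rough blocks is at most $2^{r/4}\cdot0.755^{3r/4-O(m)}=o(1)$.
Condition on all of them being eliminated there, which keeps different sections independent.
Rating $1$ plays coin tosses against ratings $0$, $1$ and $2$.
So in each later match on these players' paths that is not on the path of $x$, the probability that the winner has rating $1$ is the average of the corresponding probabilities for the two sides.
After the $m$ calm blocks, it is at least $1-2^{2-m}$, and it remains so.
Each opponent of $x$ therefore has rating at most $1$ with probability at least $1-4/r^2$, and $x$ wins with conditional probability at least $1-4/r$.
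\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have determined how seeds limit an organizer who knows the players' Bradley--Terry strengths.
In the worst case, the number of players who can be made likely champions collapses from $n^{1-o(1)}$ to $n^{o(1)}$ when the number of seeds passes $n^{(\gs+o(1))/\ln\ln n}$.
Polynomially many seeds reduce it to $\exp(r^{\Theta(\eta(r))})$, and for infinitely many $n$ even pinning half of the players does not improve on this estimate.

Our bounds are asymptotic, and the construction of Section~\ref{sec:pinned} in particular needs tournaments far larger than any played in practice.
Good numerical bounds for $32$ or $128$ players would be valuable, as would an understanding of the critical case $\gamma=\gs$.
We have also assumed that the seeds are exactly the strongest players, and it is natural to ask how much protection remains when the ranking has errors.
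Finally, Proposition~\ref{prop:monotone} raises the question of which other models, such as the Thurstone model with normally distributed performances, admit guarantees like Theorem~\ref{thm:upper}.

\end{document}
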